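# Node Regression at the Oracle Risk on Latent Position Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of a missing node label on a latent position graph with unknown link. For regular links, we construct a polynomial-time estimator whose risk is at most $1+\delta$ times that of an oracle knowing the regression function, the graph model and the positions of all labelled nodes, plus a remainder whose main term has optimal order. The regression function need only be bounded, and the degree may grow arbitrarily slowly. This improves the integrated risk bound known for the Graphical Nadaraya-Watson estimator. On sparse graphs it gives asymptotic optimality for each regression function, and the exact minimax constant over Lipschitz functions.

# 1 Introduction

A graph on $n+1$ nodes is observed together with labels $Y_i=f(X_i)+\epsilon_i$ on its first $n$ nodes. The positions $X_i\in\mathbb R^d$ are hidden, and the task is to predict $f(X_{n+1})$. Gjorgjevski [G] analysed the **Graphical Nadaraya-Watson** (GNW) estimator, which averages the labels of the neighbours of node $n+1$. Suppose that edges have range $h$ and probability of order $\alpha$, so that degrees have order $D=n\alpha h^d$. For $\beta$-Hölder $f$ and a latent density bounded below, the main theorem of [G] is
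$$\mathcal R(\hat f_{GNW},f)\le C\,(h^{2\beta}+1/D).\tag{1}$$

We replace the right-hand side by a quantity which no estimator can beat. Let $\mathcal R^\circ(f)$ be the risk of the best predictor that is told everything except $X_{n+1}$, and put $r=h/\sqrt D$. For regular links we construct one estimator $\hat f$ such that, for every $\delta>0$ and *every bounded measurable* $f$,
$$\mathcal R^\circ(f)\le\mathcal R(\hat f,f)\le(1+\delta)\,\mathcal R^\circ(f)+C_\delta\Big(\frac1{nr^d}+\frac{\log^9n}{n}+e^{-cD}\Big).\tag{2}$$
The estimator is given no parameter of the model. It averages labels over nodes that share the value of an approximately sufficient statistic, so we call it the **Sufficient Graphical Nadaraya-Watson** (SGNW) estimator.

The leading constant in (2) lets us compute risks exactly. Take a link $\alpha K((x-z)/h)$, a latent support $Q$ of volume $|Q|$, and the sparse regime $h\to0$, $nr^{d+2}\to\infty$, $D\gg\log(1/h)$. The minimax risk over bounded $L$-Lipschitz functions is then
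$$(1+o(1))\,\frac{L^2|Q|}{\lambda_{\min}(J)}\cdot\frac{h^2}{D},\qquad J=\int_{K>0}\frac{\nabla K\,\nabla K^\top}{K},\tag{3}$$
and SGNW attains it. The sum $h^2+1/D$ in (1) becomes a product, with the best possible constant.

## 1.1 Nonparametric Regression with Latent Covariates

For $0<\beta\le1$, let $\Sigma(\beta,L)$ be the class of functions on $\mathbb R^d$ bounded by $B$ and satisfying $|f(x)-f(y)|\le L|x-y|^\beta$. With observed covariates, its minimax risk has order $n^{-2\beta/(2\beta+d)}$ [T]. On a graph there is a second source of error, because the edges of a node determine its position only approximately.

Write $X=X_{n+1}$, and let $a\in\{0,1\}^n$ be the row of edges of this node, which we call the target. The *integrated risk* and the *oracle risk* are
$$\mathcal R(\hat f,f)=\mathbb E(\hat f-f(X))^2,\qquad \mathcal R^\circ(f)=\mathbb E\operatorname{Var}\big(f(X)\mid a,X_1,\dots,X_n\big).$$
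Given $(a,X_1,\dots,X_n)$, the labels and the other edges are independent of $X$. Hence every estimator has risk at least $\mathcal R^\circ(f)$, at every $f$.

## 1.2 Background on the Latent Position Model

The model is due to Hoff, Raftery and Handcock [HRH]. Consistent node classification was obtained by Tang, Sussman and Priebe [TSP]. The closest work to ours is that of Gjorgjevski, Keriven, Barthelmé and De Castro [GKBD]. They plug estimated distances into a Nadaraya-Watson estimator and reach the classical rate for $\alpha=1$ and certain ranges of $h$. For recent progress on distance recovery, see [HJM]. This route gives orders of magnitude over Hölder classes, but no comparison with $\mathcal R^\circ(f)$.

An oracle that knows the other positions was matched by Xie and Xu [XX] for position estimation in random dot product graphs, and by Li et al. [LWCXZ] in related parametric models. Both use a known likelihood. Here the link is nonparametric and is never estimated.

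Several of our ingredients are borrowed. Regression on a Voronoi partition with random prototypes follows Györfi and Weiss [GW]. Summing nonlinear functions of spectral features over neighbours is message passing with positional encodings [KV]. Local approximation by exponential families is Le Cam's idea [LY], and the aggregation rule is that of Vovk [V] and Azoury and Warmuth [AW]. The new steps are the approximate sufficiency of the Voronoi cell (Section 2.3) and its conversion into a multiplicative risk bound for all $f$ (Section 3.1).

## 1.3 Framework and Notation

The $X_i$ are i.i.d. with law $\pi$, density $p$ and support $Q$. Given the positions, edges are independent with probabilities $k_n(X_i,X_j)=\alpha\kappa(X_i,X_j)$. Here $\alpha\in(0,1]$, $\kappa$ and the range $h$ may depend on $n$. The $\epsilon_i$ are i.i.d., centred, of variance $\sigma^2$, and independent of everything else. We always assume $|f|\le B$. Put
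$$N=nh^d,\qquad D=\alpha N,\qquad r=h/\sqrt D,\qquad \rho(x,y)=\min(1,|x-y|/h).$$

**Assumption 1.** $Q$ is compact and measure-retaining as in [G], that is, $|Q\cap B_u(x)|\ge c_0|B_u(x)|$ for $x\in Q$ and $u\le r_0$. Any $x,y\in Q$ are joined by a path in $Q$ of length at most $C_Q|x-y|$. On $Q$ we have $0<p_0\le p\le p_1$.

**Assumption 2 (regular link).** We have $k_n\le\bar k<1$ and $\kappa=s^2$, where $s:\mathbb R^d\times\mathbb R^d\to[0,1]$ is symmetric and vanishes for $|x-z|>h$. The function $g=h\nabla_xs$ satisfies $|g|\le C_g$ and
$$|g(x,z)-g(x',z')|\le\omega\big((|x-x'|+|z-z'|)/h\big)$$
for a fixed concave modulus of continuity $\omega$.

**Assumption 3 (identifiability).** For $x,y\in Q$, $\ \sup_{z\in Q}|\kappa(x,z)-\kappa(y,z)|\ge c_\kappa\,\rho(x,y)$.

**Assumption 4.** We have $h\le h_0$, $D\to\infty$, and $N\ge n^\gamma$ for some $\gamma>0$.

Section 3.5 checks Assumptions 2 and 3 for convolutional links.

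Constants $c,C>0$ may change from line to line. They depend only on $d,B,\sigma$ and the quantities in the assumptions, and on $\beta,L$ for Hölder classes. Other dependence is shown by subscripts. All statements are for sufficiently large $n$, uniformly in $f$. We write $\chi_n=e^{-cD}+1/n$.

By Assumption 1, $\pi(B_u(x))\asymp u^d$ for $x\in Q$ and $u\le4h_0$. Comparing with the volume of a thin slab gives, for every unit vector $e$,
$$\text{some } z\in Q\cap B_u(x)\text{ satisfies }|e\cdot(z-x)|\ge cu.\tag{4}$$

**The estimator.** Set aside $T=\lceil n/\log n\rceil$ labelled nodes for validation. A *candidate* is indexed by powers of two $t,m,\Delta,\theta,b,\lambda,H$ in $[1/n,n^2]$ with $1\le m\le t\le n/4$. We also allow $H=0$.

1. Split the other labelled nodes into $t$ *training* nodes, $t$ *pool* nodes and a *reference* set $\mathcal S$.
2. In the graph induced on $\mathcal S$, delete all edges at nodes of degree above $\Delta$, and call the adjacency matrix $A'$. Let the columns of $V$ be its orthonormal eigenvectors with eigenvalue at least $\theta$ in absolute value. From the rows $V_j$ form $v_j=V_j/\max(b,\|V_j\|)$.
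3. Embed a node outside $\mathcal S$ with row $a$ as
$$\Phi(a)=\sum_{j\in\mathcal S}a_j\Psi(v_j),\qquad\Psi(v)=\big(v^{\otimes i}/\sqrt{i!}\big)_{i\ge0}.$$
Distances are computable since $\langle\Psi(v),\Psi(v')\rangle=e^{\langle v,v'\rangle}$.
4. The first $m$ pool nodes are *prototypes*. Scan the other pool nodes, adding each one whose embedding is farther than $\lambda$ from all current prototypes. Partition the rows by nearest prototype, breaking ties by index. Let $\mathcal C(a)$ be the *cell* of $a$.
5. If $H>0$, link prototypes at embedded distance at most $3\lambda$. Select a maximal family of prototypes pairwise more than $H$ hops apart. Attach each prototype to a selected one within $H$ hops, and merge cells accordingly.
6. Predict the mean training label in the cell, or $0$ if there is none.

We add GNW, computed without the validation nodes, as one more candidate. There are $q=O(\log^7n)$ candidates in all. Number the validation nodes $1,\dots,T$. Let $G_i\in\mathbb R^q$ be the vector of predictions at validation node $i$, and $G$ the vector at the target. SGNW is
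$$\hat f=\frac1T\sum_{i=1}^TG^\top\Big(\mathrm{Id}+GG^\top+\sum_{l<i}G_lG_l^\top\Big)^{-1}\sum_{l<i}Y_lG_l .$$

## 1.4 Outline

Chapter 2 does not involve the labels. It shows that the cell of a node locates it to within $O(r)$, and retains almost all the information that its edges carry about its position. Chapter 3 proves (2) in Theorem 3.5. It then treats Hölder classes, shows that the term $1/(nr^d)$ is necessary, and derives exact constants.

# 2 Statistical properties of SGNW

Fix $t\in[n/\log n,\,n/4]$ and $H=0$. Put $Z_j=X_j$ for $j\in\mathcal S$. For the other $j\le n$, let $Z_j$ be a fresh draw from $\pi$. We complete the row of each node outside $\mathcal S$ with fictitious edges to these fresh points. This does not change its cell.

Let $\mathcal F$ be generated by the $Z_j$ and the graph on $\mathcal S$. Given $\mathcal F$, the pool nodes, the training nodes and the target are i.i.d., and a node at $x$ has row law
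$$P_x=\bigotimes_{j\le n}\mathrm{Bernoulli}(k_n(x,Z_j)).$$
The completed row has all $n$ entries, so it reproduces the experiment of the oracle. Write $\bar P=\int P_x\,d\pi(x)$, $\bar A=(k_n(Z_j,Z_l))_{j,l\in\mathcal S}$ and $\mathcal S_u(x)=\{j\in\mathcal S:Z_j\in B_u(x)\}$.

## 2.1 Concentration of the reference graph

We use the following result of Le, Levina and Vershynin [LLV, Theorem 2.1]. Take a graph on $n'$ nodes with independent edges of probabilities $p_{ij}$, and let $d_0=n'\max p_{ij}$ and $\varrho\ge1$. With probability at least $1-n'^{-\varrho}$, any reduction of the edge weights at no more than $10n'/d_0$ nodes gives a matrix $A'$ with
$$\|A'-\mathbb EA\|\le C\varrho^{3/2}(\sqrt{d_0}+\sqrt{d'}),$$
where $d'$ is the new maximal degree.

**Lemma 2.1.** *For a suitable $\Delta\asymp D$, the following hold with probability at least $1-1/n$.*

*(i) For all $x\in Q$ and $h/\log n\le u\le4h$, we have $|\mathcal S_u(x)|\asymp nu^d$. Moreover, $B_{2h}(x)$ contains at most $C(n-|\mathcal S|)h^d$ fresh points.*

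*(ii) $\|A'-\bar A\|\le C\sqrt D$.*

*Proof.* The expected counts in (i) exceed a fixed power of $n$. Chernoff's inequality and a union bound over dyadic radii and nets of $Q$ give (i), with failure probability $o(1/n)$.

Condition on positions satisfying (i), and tile space by cubes of side $h$. For each cube meeting $Q$, let $W$ be the set of reference nodes in the concentric cube of side $3h$. Then $|W|\asymp N$, and the graph on $W$ has $d_0\le C'D$.

Let $i_0=\lfloor|W|/(C'D)\rfloor+1$. If $i_0$ given nodes all have degree above $\Delta$, they meet at least $i_0\Delta/2$ edges, whereas the expected number is at most $Ci_0D$. For $\Delta/D$ a large constant, Chernoff's inequality bounds the probability that $W$ contains such a set by
$$(eC'D)^{i_0}e^{-i_0\Delta/2}\le e^{-cN}.$$
So the theorem above applies on $W$, with $\varrho=3/\gamma$ and $d'\le\Delta$. There are $O(n)$ sets $W$. With probability $1-o(1/n)$, all blocks $(A'-\bar A)_{W\times W}$ therefore have norm at most $C\sqrt D$, the diagonal contributing at most $1$.

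Finally, $A'-\bar A$ vanishes on pairs at distance above $h$, and each node belongs to at most $3^d$ sets $W$. Its norm is thus at most $3^{d/2}$ times the largest block norm. ∎

**Until the end of Section 3.1 we condition on $\mathcal F$ and assume that this event holds.** Put $\phi=\Phi(a)/\sqrt D$, and let $\mu(x)$ be the mean of $\phi$ under $P_x$. Note that $\Psi$ is bounded and Lipschitz on the unit ball, with absolute constants.

**Lemma 2.2.** *For suitable deterministic $\theta\asymp D$ and $b\asymp N^{-1/2}$, there is a map $v$ from $Q$ to the unit ball such that, for all $x,y\in Q$,*
$$\|v(x)-v(y)\|\asymp\rho(x,y),\qquad\sum_{j\in\mathcal S_{2h}(x)}\|v_j-v(Z_j)\|^2\le CN/D,\tag{5}$$
$$c_1\sqrt D\,\rho(x,y)\le\|\mu(x)-\mu(y)\|\le C\sqrt D\,\rho(x,y).\tag{6}$$

*Proof. Step 1: the retained eigenvectors separate positions.* Fix $x\ne y$. Put $\kappa_z=(\kappa(z,Z_j))_{j\in\mathcal S}$ and $\mathbf u=(\kappa_x-\kappa_y)/\rho(x,y)$.

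The function $h\nabla_x\kappa=2sg$ is bounded and has a fixed modulus of continuity at scale $h$. The same then holds for $(\kappa(x,\cdot)-\kappa(y,\cdot))/\rho(x,y)$, which is supported in $B_h(x)\cup B_h(y)$. Assumption 3 and Lemma 2.1(i) give $\|\mathbf u\|^2\asymp N$ and $\|\mathbf u\|_1\le CN$.

Let $F(z)=\langle\kappa_z,\mathbf u\rangle/N$. Then $h\nabla F$ is bounded, has a fixed modulus at scale $h$, and $F(x)-F(y)\ge c\rho(x,y)$. We claim that $\sup_Q|F|\ge c$. Let $\eta$ be a small constant. If $\rho(x,y)\ge\eta$, the claim is immediate. Otherwise the mean value theorem gives $|h\nabla F(x)|\ge c$. Applying (4) with radius $\eta h$ and $e$ parallel to $\nabla F(x)$, we find $z\in Q$ with $|F(z)-F(x)|\ge c\eta-o(\eta)$. This proves the claim.

Hence $|F(Z_j)|\ge c$ for at least $cN$ reference nodes. As $(\bar A\mathbf u)_j=DF(Z_j)$, Lemma 2.1(ii) gives $\|A'\mathbf u\|\ge cD\sqrt N$. On the other hand $\|A'\|\le\Delta$, so $\|A'\mathbf u\|\le\Delta\|V^\top\mathbf u\|+\theta\|\mathbf u\|$. Taking $\theta/D$ small, we obtain
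$$\|V^\top\mathbf u\|\asymp\sqrt N.\tag{7}$$

*Step 2: local control of the rows.* Let $\Lambda$ be the diagonal matrix of retained eigenvalues, all of order $D$ in absolute value. From $V=A'V\Lambda^{-1}$ we get $V_j=\bar V(Z_j)+e_j$, where
$$\bar V(z)=\alpha\Lambda^{-1}V^\top\kappa_z,\qquad e=(A'-\bar A)V\Lambda^{-1}.$$
We have $\|\bar V(z)\|\le C/\sqrt N$. Let $\Omega$ be the supremum over $x\in Q$ of the Frobenius norm of the rows of $V$ indexed by $\mathcal S_{2h}(x)$. The corresponding rows of $e$ involve only the rows of $V$ in $\mathcal S_{3h}(x)$, so their Frobenius norm is at most $C\Omega/\sqrt D$. Therefore $\Omega\le C+C\Omega/\sqrt D$. This gives $\Omega\le C$ and
$$\sum_{j\in\mathcal S_{2h}(x)}\|e_j\|^2\le C/D.$$

Choose $b\asymp N^{-1/2}$ above the bound on $\|\bar V\|$, and set $v=\bar V/b$. The vector $v_j$ is the projection of $V_j/b$ on the unit ball. So both $\|v_j-v(Z_j)\|$ and $\|v_j-V_j/b\|$ are at most $\|e_j\|/b$. With (7), this proves (5).

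*Step 3: the mean embedding.* We have
$$\mu(x)-\mu(y)=\frac{\sqrt D\,\rho(x,y)}N\sum_j\mathbf u_j\Psi(v_j).$$
The sum has norm at most $CN$. Its component of degree one is $\sum_j\mathbf u_jv_j$. By Cauchy–Schwarz this is within $CN/\sqrt D$ of $V^\top\mathbf u/b$, which has norm at least $cN$. ∎

## 2.2 Locating a node from its cell

Bernstein's inequality holds in Hilbert spaces [PS]. For independent centred vectors of norm at most $M$ and total second moment at most $\upsilon$, the norm of the sum is at least $u$ with probability at most $2\exp(-u^2/(2\upsilon+2Mu))$. For $\xi=\phi-\mu(x)$ we may take $\upsilon=C$ and $M=C/\sqrt D$, so
$$P_x(\|\xi\|\ge u)\le2e^{-c\min(u^2,D)}.\tag{8}$$

Next, let $P,P'$ be products of Bernoulli laws with parameters $k_j\le\bar k$ and $k_j'$. Subadditivity of the squared Hellinger distance gives
$$\|P-P'\|_1^2\le C\sum_j\Big(\sqrt{k_j}-\sqrt{k_j'}\Big)^2,\qquad\text{hence}\qquad\|P_x-P_y\|_1\le C|x-y|/r\quad(x,y\in Q).\tag{9}$$

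Fix $\lambda\in[c_1D/40,\,c_1D/20]$ and put $\bar\lambda=\lambda/\sqrt D$. Call a node *typical* if its noise satisfies $\|\xi\|\le\bar\lambda/4$. This fails with probability at most $2e^{-cD}$. By (6), two typical nodes at $x,x'$ satisfy
$$|x-x'|\le c_2h\ \Rightarrow\ \|\phi-\phi'\|\le\bar\lambda,\qquad\quad\|\phi-\phi'\|\le3\bar\lambda\ \Rightarrow\ |x-x'|<h.\tag{10}$$

Let $\phi_*$ be the normalised embedding of the prototype nearest to the target. Let $\hat x$ minimise $\|\phi_*-\mu(\cdot)\|$ over $Q$. It is a function of the cell and is used only in the analysis. We write $\mathbb P_x$ for probability over the pool and the target's row, given $X=x$.

**Lemma 2.3.** *The expected number of cells is at most $m+Ch^{-d}+2te^{-cD}$. For $x\in Q$ and $0\le u\le h$,*
$$\mathbb P_x(|\hat x-x|\ge u)\le Ce^{-cu^2/r^2}+e^{-cmu^d},\qquad\mathbb P_x(|\hat x-x|\ge h)\le C\chi_n.$$

*Proof.* By (10), the typical prototypes added during the scan are $c_2h$-separated in $Q$. This gives the count.

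For every prototype $l$,
$$\|\mu(\hat x)-\mu(x)\|\le2\|\phi_*-\phi\|+2\|\xi\|\le2\|\phi_l-\mu(x)\|+4\|\xi\|.\tag{11}$$
If $|\hat x-x|\ge u$, the left side is at least $c_1u/r$. Then either $\|\xi\|\ge c_1u/(8r)$, or all of the first $m$ prototypes have $\|\phi_l-\mu(x)\|\ge c_1u/(4r)$. We may assume that $u/r$ exceeds a large constant. By (6) and (8), each of these prototypes violates the last inequality with probability at least $\frac12\pi(B_{cu}(x))\ge cu^d$. The first bound follows.

Outside an event of probability $2e^{-cD}+e^{-cth^d}\le C\chi_n$, the target is typical and some typical pool node lies within $c_2h$ of $x$. Every pool node is within $\bar\lambda$ of a prototype, so $\|\phi_*-\phi\|\le2\bar\lambda$. Then (11) gives $\|\mu(\hat x)-\mu(x)\|<c_1\sqrt D$, whence $|\hat x-x|<h$. ∎

Similarly, a minimiser $\tilde x$ of $\|\phi-\mu(\cdot)\|$ over $Q$ has $\|\mu(\tilde x)-\mu(x)\|\le2\|\xi\|$. Hence
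$$P_x(|\tilde x-x|\ge u)\le2e^{-cu^2/r^2}\qquad(u\le h).\tag{12}$$

The next lemma shows that the prototypes reproduce even the noise in $\phi$.

**Lemma 2.4.** *For each $\eta>0$ there is $M$ such that $m\ge Mr^{-d}$ implies $\mathbb P_x(\|\phi_*-\phi\|>\eta)\le\eta$ for all $x\in Q$.*

*Proof.* Let $\mathcal H$ be the span of the vectors $\Psi(v(z))$, for $z$ in an $\eta'h$-net of $Q\cap B_h(x)$. Its dimension is at most $C\eta'^{-d}$. By independence of the edges and (5),
$$\mathbb E_x\operatorname{dist}(\xi,\mathcal H)^2\le\frac1N\sum_{j\in\mathcal S_h(x)}\operatorname{dist}(\Psi(v_j),\mathcal H)^2\le C(\eta'^2+1/D).$$
Also $\mathbb E_x\|\xi\|^2\le C$. Take $\eta'$ small. By Markov's inequality, with probability at least $1-\eta/3$ the vector $\phi$ lies in one of $C_\eta$ sets of diameter at most $\eta$.

Discard the sets of $P_x$-probability below $\eta/(3C_\eta)$. By (9), each remaining set has $\bar P$-probability at least $c_\eta r^d$. All of them contain a prototype, except with probability $C_\eta e^{-c_\eta M}$. This is at most $\eta/3$ for large $M$. ∎

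## 2.3 Sufficiency of the cell

We first show that moving a node by $O(r)$ amounts to an exponential tilt of its row. Fix $x\in Q$ and $0<\vartheta\le1$, and put
$$\psi(z)=\frac{2g(x,z)}{\max(s(x,z),\vartheta)\,(1-k_n(x,z))},\qquad\bar\omega(\vartheta)=\sqrt\vartheta+\omega(\sqrt\vartheta).$$
A step of length $h\sqrt\vartheta$ against the gradient cannot make $s$ negative. Therefore
$$s(x,z)\le\vartheta\ \Rightarrow\ |g(x,z)|\le\bar\omega(\vartheta).\tag{13}$$
For real numbers $w_j$, let $P_x^w$ be the probability law proportional to $\exp(D^{-1/2}\sum_jw_ja_j)P_x(a)$.

**Lemma 2.5 (Tilting).** *Fix $U$ and suppose $\max_j|w_j|=o(D^{1/4})$. Uniformly in $x\in Q$ and in vectors $|u|\le U$,*
$$\|P_{x+ru}-P_x^w\|_1^2\le\frac CN\sum_{j:\,Z_j\in B_{2h}(x)}\big(w_j-u\cdot\psi(Z_j)\big)^2+CU^2\bar\omega(\vartheta)^2+o(1).$$

*Proof.* Let $k_j,s_j,g_j$ denote values at $(x,Z_j)$. The law $P^w_x$ is a product of Bernoulli laws, with parameters $k_j'$ whose log-odds exceed those of $k_j$ by $w_j/\sqrt D$. Under both laws, only the $O(N)$ points in $B_{2h}(x)$ can be neighbours. Since $\alpha/D=1/N$, Taylor expansion gives
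$$\sqrt{k_n(x+ru,Z_j)}=\sqrt{k_j}+\frac{u\cdot g_j+o(1)}{\sqrt N},\qquad\sqrt{k_j'}=\sqrt{k_j}+\frac{\frac12s_j(1-k_j)w_j+o(1)}{\sqrt N}.$$
By (13), $|g_j-\frac12s_j(1-k_j)\psi(Z_j)|\le\bar\omega(\vartheta)$. Now apply (9). ∎

**Lemma 2.6 (Local sufficiency).** *For all $U\ge1$ and $\eta>0$ there are $\zeta,M>0$ with the following property. If $|\mathcal S|\ge(1-\zeta)n$ and $m\ge Mr^{-d}$, then for all $x,y\in Q$ with $|x-y|\le Ur$,*
$$\mathbb E\inf_\varphi\|P_y-\varphi P_x\|_1\le\eta.$$
*The infimum is over functions constant on cells, and the expectation is over the pool.*

*Proof.* Write $y=x+ru$. We claim that there is a vector $w$ with $\|w\|\le C_{U,\vartheta}$ and
$$|\langle w,\Psi(v(z))\rangle-u\cdot\psi(z)|\le\vartheta\qquad\text{for }z\in Q\cap B_{2h}(x).\tag{14}$$

By (5), $u\cdot\psi$ can be read as a function on $v(Q\cap B_{2h}(x))$. It has a bound and a concave modulus of continuity that are independent of $n,x,u$. Extend it to the unit ball with the same bound and modulus, by McShane's formula and truncation.

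By (5) again, $v(Q\cap B_{2h}(x))$ lies within $\eta'$ of a subspace of dimension at most $C\eta'^{-d}$. For small $\eta'$, projecting the argument on this subspace changes the function by at most $\vartheta/2$. On the unit ball of the subspace, the Arzelà–Ascoli and Weierstrass theorems give an approximation within $\vartheta/2$ by a polynomial in orthonormal coordinates. This polynomial comes from a finite list independent of $n,x,u$. It has the form $\langle w,\Psi(\cdot)\rangle$, with $\|w\|$ determined by its coefficients. This proves (14).

Take $w_j=\langle w,\Psi(v_j)\rangle$ for $j\in\mathcal S$ and $w_j=0$ otherwise. Lemma 2.5, with (5), (14) and Lemma 2.1(i), gives
$$\|P_y-P^w_x\|_1^2\le C\vartheta^2+CU^2\bar\omega(\vartheta)^2+C_{U,\vartheta}(\zeta+1/D)+o(1).$$
Choose $\vartheta$, and then $\zeta$, to make this at most $\eta^2/4$.

The density of $P_x^w$ with respect to $P_x$ is
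$$\mathcal L(\phi)=\frac{e^{\langle w,\phi-\mu(x)\rangle}}{\mathbb E_xe^{\langle w,\xi\rangle}}.$$
The denominator is at least $1$, so $\mathbb E_x\mathcal L^2\le\exp(4\sum_jk_jw_j^2/D)\le C_{U,\vartheta}$. For $\mathcal L_0>0$, the function $\min(\mathcal L,\mathcal L_0)$ is $\mathcal L_0\|w\|$-Lipschitz. Take $\varphi=\min(\mathcal L(\phi_*),\mathcal L_0)$, which is constant on cells. Then
$$\mathbb E\|P_x^w-\varphi P_x\|_1\le\frac{C_{U,\vartheta}}{\mathcal L_0}+\mathcal L_0\,\mathbb E_x\min\big(1,\|w\|\,\|\phi_*-\phi\|\big).$$
Choose $\mathcal L_0$, and then $M$ by Lemma 2.4, to make this at most $\eta/2$. ∎

Let $\Gamma$ be the Markov operator that redraws a row within its cell according to $\bar P$:
$$\Gamma\nu(a)=\nu(\mathcal C(a))\,\bar P(a\mid\mathcal C(a)).$$
The cell would be exactly sufficient if $\Gamma P_x=P_x$ for all $x$. Cells that are null for $\bar P$ can be ignored, since $P_x\ll\bar P$ for every $x\in Q$ by continuity.

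**Theorem 2.7 (Sufficiency).** *For each $\eta\in(0,1)$ there are $\zeta>0$ and $M\ge1$ with the following property. If $|\mathcal S|\ge(1-\zeta)n$ and $m\ge Mr^{-d}$, then*
$$\mathbb E\|P_x-\Gamma P_x\|_1\le C\eta$$
*for all $x\in Q$ outside a set of $\pi$-measure at most $C\chi_n/\eta$.*

*Proof.* Let $U\ge4$ and $\eta'>0$, to be chosen below, and take $\zeta,M$ from Lemma 2.6 for $(U,\eta')$. Put $O=B_{\eta r}(x)$ and
$$\nu=\int_OP_y\,d\pi(y),\qquad\nu_U=\int_{B_{Ur}(x)}P_y\,d\pi(y).$$
Since $\Gamma$ is a contraction, (9) gives
$$\|P_x-\Gamma P_x\|_1\le C\eta+\|\nu-\Gamma\nu\|_1/\pi(O).\tag{15}$$

Let $\Gamma_x$ redraw within cells according to $P_x$, and arbitrarily within cells that are null for $P_x$. It fixes every $\varphi P_x$ with $\varphi$ constant on cells. So $\mathbb E\|P_y-\Gamma_xP_y\|_1\le2\eta'$ for $|y-x|\le Ur$. On each cell $\mathcal C$ we have the identity
$$\Gamma\nu-\Gamma_x\nu=\frac{\nu(\mathcal C)}{\bar P(\mathcal C)}(\bar P-\Gamma_x\bar P).$$
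Splitting $\bar P=\nu_U+(\bar P-\nu_U)$ and using $\nu\le\bar P$, we obtain
$$\|\nu-\Gamma\nu\|_1\le\|\nu-\Gamma_x\nu\|_1+\|\nu_U-\Gamma_x\nu_U\|_1+2\sum_{\mathcal C}\frac{\nu(\mathcal C)\,(\bar P-\nu_U)(\mathcal C)}{\bar P(\mathcal C)}.$$
The first two terms have expectation at most $C\eta'U^dr^d$.

Let $X'$ be a conditionally independent copy of $X$ given the pool and the cell. The last sum has expectation $\mathbb P(X\in O,\ |X'-x|>Ur)$. The pair $(X',\hat x)$ has the law of $(X,\hat x)$. We cover the event by three cases and use Lemma 2.3 with $m\ge r^{-d}$.

- $X\in O$ and $|\hat x-x|>Ur/2$. This has probability at most $Cr^de^{-cU}$.
- $|X'-x|>Ur$ and $|X'-x|/2\le|X'-\hat x|\le h$. This has probability at most $\int_{|y-x|>Ur}Ce^{-c|y-x|/r}d\pi(y)\le Cr^de^{-cU}$.
- $X\in O$ and $|X'-\hat x|>h$. Write this probability as $\pi(O)e(x)$. Fubini's theorem and $\pi(B_{\eta r}(\cdot))\asymp(\eta r)^d$ give $\int e\,d\pi\le C\,\mathbb P(|X'-\hat x|>h)\le C\chi_n$.

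By (15),
$$\mathbb E\|P_x-\Gamma P_x\|_1\le C\eta+C\eta^{-d}(\eta'U^d+e^{-cU})+2e(x).$$
Choose $U$ with $e^{-cU}\le\eta^{d+1}$, and then $\eta'=\eta^{d+1}U^{-d}$. By Markov's inequality, the set $\{e>\eta\}$ has measure at most $C\chi_n/\eta$. ∎

# 3 Bias and Risk of SGNW

## 3.1 Uniform bound on the Bias

Used directly, Theorem 2.7 costs an additive error of order $\eta B^2$. This is too large, because the oracle risk tends to zero. To obtain a relative error, we control the local oscillation of $f$ by the oracle risk itself.

Still conditionally on $\mathcal F$, put
$$f^\circ(a)=\mathbb E[f(X)\mid a],\qquad\ell(x)=\sum_a(f(x)-f^\circ(a))^2P_x(a),\qquad\mathcal E^\circ=\int\ell\,d\pi.$$
The average of $\mathcal E^\circ$ over $\mathcal F$ is $\mathcal R^\circ(f)$.

By (9) there is $c_3>0$ such that $\sum_a\min(P_x(a),P_y(a))\ge\frac12$ whenever $|x-y|\le3c_3r$. Since $(f(x)-f^\circ)^2+(f(y)-f^\circ)^2\ge\frac12(f(x)-f(y))^2$, we get
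$$(f(x)-f(y))^2\le4(\ell(x)+\ell(y))\qquad(x,y\in Q,\ |x-y|\le3c_3r).\tag{16}$$
Let $\bar f(z)$ and $\bar\ell(z)$ be the $\pi$-averages of $f$ and $\ell$ over $B_{c_3r}(z)$.

**Lemma 3.1.** *For each $u\ge1$ there is a function $\Omega_u$ with $\int\Omega_u\,d\pi\le Cu^{d+2}\mathcal E^\circ$, such that $(f(x)-\bar f(z))^2\le\Omega_u(x)$ whenever $x,z\in Q$ and $|x-z|\le ur$.*

*Proof.* By Assumption 1, join $z_0=x$ to $z$ by at most $Cu$ points $z_i\in Q$, with steps at most $c_3r$. Averaging (16) gives
$$(f(x)-\bar f(x))^2\le4(\ell(x)+\bar\ell(x)),\qquad(\bar f(z_i)-\bar f(z_{i+1}))^2\le4(\bar\ell(z_i)+\bar\ell(z_{i+1})).$$
We may therefore take
$$\Omega_u(x)=Cu^2\Big(\ell(x)+r^{-d}\int_{B_{Cur}(x)}\ell\,d\pi\Big).$$
The integral bound follows from Fubini's theorem. ∎

**Theorem 3.2 (Bias bound).** *For each $\delta>0$ there are $\zeta\in(0,1)$ and $M\ge1$ such that, if $|\mathcal S|\ge(1-\zeta)n$ and $m\ge Mr^{-d}$, then for all $|f|\le B$,*
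$$\mathbb E\operatorname{Var}(f(X)\mid\text{pool},\mathcal C(a))\le(1+\delta)\mathcal E^\circ+C_\delta\chi_n.$$

*Proof.* Fix the pool. Let $f^{\mathcal C}(a)=\mathbb E[f(X)\mid\mathcal C(a)]$ and $\nu_x=P_x-\Gamma P_x$. By orthogonality, the mean variance within cells equals $\mathcal E^\circ+\sum_a\bar P(a)(f^\circ(a)-f^{\mathcal C}(a))^2$.

For each $a$ we have $\int\nu_x(a)\,d\pi(x)=0$ and $\int|\nu_x(a)|\,d\pi(x)\le2\bar P(a)$. The first relation allows us to centre $f$ at $\bar f(\hat x(a))$:
$$\bar P(a)\big(f^\circ(a)-f^{\mathcal C}(a)\big)=\int\big(f(x)-\bar f(\hat x(a))\big)\nu_x(a)\,d\pi(x).$$
By Cauchy–Schwarz,
$$\sum_a\bar P(a)(f^\circ(a)-f^{\mathcal C}(a))^2\le2\int\sum_a\big(f(x)-\bar f(\hat x(a))\big)^2|\nu_x(a)|\,d\pi(x).\tag{17}$$

Now average over the pool, and apply Theorem 2.7 with parameter $\eta$. On any union of cells, the mass of $|\nu_x|$ is at most twice that of $P_x$. The exceptional $x$, and the rows with $|\hat x(a)-x|\ge h$, therefore contribute at most $C\chi_n/\eta$ to (17).

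Group the remaining rows by the integer $u\ge1$ for which $(u-1)r\le|\hat x(a)-x|<ur$. By Theorem 2.7 and Lemma 2.3, group $u$ has expected $|\nu_x|$-mass at most $C\min(\eta,e^{-cu})$. By Lemma 3.1, these rows contribute at most
$$C\sum_{u\ge1}u^{d+2}\min(\eta,e^{-cu})\,\mathcal E^\circ\le C\sqrt\eta\,\mathcal E^\circ.$$
The constants here do not depend on $\eta$, so we may choose $C\sqrt\eta\le\delta$. ∎

## 3.2 Variance and choice of the parameters

**Lemma 3.3.** *Given $\mathcal F$ and the pool, a candidate with $m'$ cells has risk at most*
$$\mathbb E\operatorname{Var}(f(X)\mid\mathcal C(a))+3(B^2+\sigma^2)m'/t.$$

*Proof.* A cell of probability $\varpi$ contains $n'\sim\mathrm{Bin}(t,\varpi)$ training nodes. Given $n'\ge1$, their mean label is unbiased for the cell mean of $f$ and has variance at most $(B^2+\sigma^2)/n'$. Moreover,
$$\varpi\,\mathbb E[\mathbb I(n'\ge1)/n']\le2\varpi\,\mathbb E[1/(n'+1)]\le2/t,\qquad\varpi\,\mathbb P(n'=0)\le1/t.$$
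Sum over the cells. ∎

**Lemma 3.4.** *In any Latent Position Model, the risk of SGNW exceeds that of the best candidate by at most $C\log^9n/n$.*

*Proof.* We recall the argument of [V, AW], since only second moments of the noise are available. Put
$$W_i=\mathrm{Id}+\sum_{l\le i}G_lG_l^\top,\quad y_i=\sum_{l\le i}Y_lG_l,\quad\hat Y_i=G_i^\top W_i^{-1}y_{i-1},\quad\varrho_i=G_i^\top W_i^{-1}G_i,$$
$$\Theta_i=\min_w\Big(|w|^2+\sum_{l\le i}(Y_l-w\cdot G_l)^2\Big)=\sum_{l\le i}Y_l^2-y_i^\top W_i^{-1}y_i.$$
The Sherman–Morrison formula gives
$$\Theta_i-\Theta_{i-1}=Y_i^2-2Y_i\hat Y_i-\varrho_iY_i^2+\frac{\hat Y_i^2}{1-\varrho_i}\ge(Y_i-\hat Y_i)^2-\varrho_iY_i^2.$$
Also $\varrho_i=1-\det W_{i-1}/\det W_i$, so $\sum_i\varrho_i\le\log\det W_T$. Each prediction has second moment at most $B^2+\sigma^2$. The inequalities of Hadamard and Jensen then give $\mathbb E\log\det W_T\le Cq\log n$.

Sum over $i$, bound $\Theta_T$ by taking $w$ to be the coordinate vector of the best candidate, and take expectations. Since $\epsilon_i$ is independent of $(X_i,G_i,\hat Y_i,\varrho_i)$, the mean of $\mathbb E(\hat Y_i-f(X_i))^2$ over $i$ exceeds the best risk by at most $Cq\log n/T$.

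Given the data on the remaining nodes, the validation nodes and the target are i.i.d. So the $i$-th summand of $\hat f$ has the same risk as $\hat Y_i$. Convexity concludes the proof. ∎

## 3.3 Integrated risk

**Theorem 3.5 (Oracle inequality).** *Suppose Assumptions 1–4 hold. For each $\delta>0$ there is $C_\delta$ such that, for all large $n$ and all measurable $f$ with $|f|\le B$,*
$$\mathcal R^\circ(f)\le\mathcal R(\hat f,f)\le(1+\delta)\mathcal R^\circ(f)+C_\delta\Big(\frac1{nr^d}+\frac{\log^9n}n+e^{-cD}\Big).$$

*Proof.* The lower bound was noted in Section 1.1. Take $\zeta,M$ from Theorem 3.2. Choose powers of two $t\in[\zeta n/8,\zeta n/4]$ and $m\in[Mr^{-d},2Mr^{-d}]$, and the other parameters as in Chapter 2. Then $|\mathcal S|\ge(1-\zeta)n$.

Given the positions and the graph, every candidate has risk at most $4B^2+\sigma^2$. If $m>t$, then $1/(nr^d)\ge c_\delta$, and this trivial bound suffices.

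Otherwise, the complement of the event of Lemma 2.1 contributes $O(1/n)$. On that event, Theorem 3.2 and Lemmas 2.3 and 3.3 bound the conditional risk of our candidate by
$$(1+\delta)\mathcal E^\circ+C_\delta\chi_n+C(m+h^{-d})/t+Ce^{-cD}.$$
Use $h\ge r$, average over $\mathcal F$, and apply Lemma 3.4. ∎

On Hölder classes, the remainder can be taken to be the classical rate, however small $r$ is.

**Theorem 3.6 (Hölder classes).** *Under Assumptions 1–4, for each $\delta>0$ and uniformly over $f\in\Sigma(\beta,L)$,*
$$\mathcal R(\hat f,f)\le(1+\delta)\mathcal R^\circ(f)+C_\delta\big(n^{-2\beta/(2\beta+d)}+e^{-cD}\big).$$
*Moreover, with $C$ independent of $L$ and $f$,*
$$\mathcal R^\circ(f)\le C\big(L^2r^{2\beta}+\|f\|_\infty^2\chi_n\big).\tag{18}$$

*Proof.* The predictor $f(\tilde x)$ and (12) give (18).

Put $\tau=n^{-1/(2\beta+d)}$. If $r\ge\tau$, then $1/(nr^d)\le\tau^{2\beta}$ and Theorem 3.5 applies. Otherwise take $t\asymp n$. By Lemma 3.4, it suffices to exhibit one good candidate in each of the following cases.

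*Case $r<\tau\le h$.* Take $m\asymp\tau^{-d}$ and $H=0$. By Lemma 2.3, the variance within cells is at most $\mathbb E(f(X)-f(\hat x))^2\le C(\tau^{2\beta}+\chi_n)$. Lemma 3.3 adds $C(\tau^{2\beta}+e^{-cD})$.

*Case $h<\tau$ and $D\le C'\log n$*, where $C'$ is a large constant. Take $m=1$ and $H=0$. The same lemmas give risk at most $C(h^{2\beta}+1/N+\chi_n)$. This suffices, since $1/N\le n^{-\gamma}\le e^{-\gamma D/C'}$.

*Case $h<\tau$ and $D>C'\log n$.* Take $m=1$. With probability $1-O(1/n)$, the target and all pool nodes are typical, and the pool is $(c_2h/3)$-dense in $Q$. By (10), linked prototypes are then within latent distance $h$, and so are the target and its nearest prototype.

Conversely, consider prototypes at $x$ and $x'$. Follow a short path between them by pool nodes at successive distances at most $c_2h$, and replace each by its nearest prototype. By (10), consecutive ones are linked or equal. So the two prototypes are at most $C(1+|x-x'|/h)$ hops apart.

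Take $H\asymp\tau/h$ with a large constant. The selected prototypes are then $\tau$-separated, so there are at most $C\tau^{-d}$ cells. The target lies within $(H+1)h\le C\tau$ of the selected prototype of its cell. Lemma 3.3 gives risk $O(\tau^{2\beta})$. ∎

Without smoothness, the term $1/(nr^d)$ cannot be reduced, even at the price of a larger leading constant.

**Theorem 3.7 (Lower bound on the remainder).** *Suppose Assumptions 1–4 hold and the noise is Gaussian with $\sigma>0$. For each $C_0\ge1$ there is $c'>0$ such that, for large $n$, every estimator $\check f$ satisfies*
$$\sup_{|f|\le B}\big[\mathcal R(\check f,f)-C_0\mathcal R^\circ(f)\big]\ge c'\min\Big(1,\frac1{nr^d}\Big).$$

*Proof.* Fix $U\ge1$ and take $\asymp(Ur)^{-d}$ disjoint balls of radius $Ur$ centred in $Q$. On each ball put a cone of height $\pm\varsigma$, where $\varsigma^2=\min(B^2,\sigma^2/(n(Ur)^d))$.

Reveal all positions to the estimator. The graph then carries no information on the signs, and laws differing in one sign have Kullback–Leibler divergence at most $C$. By Assouad's lemma [T, Theorem 2.12], any rule mistakes on average a fraction at least $e^{-C}/4$ of the signs. Hence some $f$ in the family has $\mathcal R(\check f,f)\ge c\varsigma^2$, with $c$ independent of $U$.

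This $f$ is $\varsigma/(Ur)$-Lipschitz, so (18) gives $\mathcal R^\circ(f)\le C\varsigma^2(U^{-2}+\chi_n)$. Take $U$ large. ∎

## 3.4 Exact constants

In this section Assumptions 1–4 hold, and the graph is in the *sparse regime*
$$nr^{d+2}\to\infty,\qquad D/\log(2+1/h)\to\infty.\tag{19}$$
The remainder in Theorem 3.5 is then $o(r^2)$. Since $nr^{d+2}=h^2D^{-d/2}/\alpha$, condition (19) forces $\alpha\to0$.

**Corollary 3.8 (Optimality at every function).** *Let $f$ be a fixed bounded measurable function. Suppose that there is a ball contained in $Q$ on which $f$ is not almost everywhere constant. Under (19),*
$$\mathcal R(\hat f,f)/\mathcal R^\circ(f)\to1.$$

*Proof.* It suffices to show $\mathcal R^\circ(f)\ge c_fr^2$. Work on the event of Lemma 2.1, and call the ball $O$. Cut the segment between $x,y\in O$ into $i_0=\lceil C/r\rceil$ equal pieces. By (16),
$$(f(x)-f(y))^2\le8i_0\sum_{i=0}^{i_0}\ell\big(x+i(y-x)/i_0\big).$$
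Each summand has integral at most $C\mathcal E^\circ$ over $O\times O$: integrate first in whichever of $x,y$ has coefficient at least $\frac12$. Hence $0<\iint_{O\times O}(f(x)-f(y))^2\le Cr^{-2}\mathcal E^\circ$. ∎

To evaluate the risk, introduce the normalised Fisher information
$$I_n(x)=\frac4{h^d}\int\frac{g(x,z)g(x,z)^\top}{1-k_n(x,z)}\,p(z)\,dz.$$
At a density point $x$ of $Q$, every unit vector $e$ is a limit of directions $(y-x)/|y-x|$ with $y\in Q$, $y\to x$. Assumption 3 then gives $\sup_{z\in Q}|e\cdot g(x,z)|\ge c$. By Assumption 2, the eigenvalues of $I_n(x)$ therefore lie in $[c,C]$ for almost every $x\in Q$.

**Theorem 3.9 (Exact risk).** *Assume (19), and that $I_n\to I$ almost everywhere on $Q$. Then for each $f\in\Sigma(1,L)$,*
$$\frac{\mathcal R(\hat f,f)}{r^2}\to\int\nabla f^\top I^{-1}\nabla f\,d\pi.$$
*Moreover,*
$$\lim_n\ \inf_{\check f}\sup_{f\in\Sigma(1,L)}\frac{\mathcal R(\check f,f)}{r^2}=\lim_n\sup_{f\in\Sigma(1,L)}\frac{\mathcal R(\hat f,f)}{r^2}=L^2\int\frac{d\pi}{\lambda_{\min}(I)}.$$

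*Proof.* By Theorem 3.5 and (18), $\mathcal R(\hat f,f)=\mathcal R^\circ(f)+o(r^2)$ uniformly on the class. So it suffices to evaluate $\mathcal R^\circ$. Let $X'$ be a conditionally independent copy of $X$ given $(\mathcal F,a)$, and put $\Upsilon=(X'-X)/r$. Then
$$\mathcal R^\circ(f)=\tfrac12\mathbb E\big(f(X+r\Upsilon)-f(X)\big)^2.$$
Applying (12) to both $X$ and $X'$ gives, on the event of Lemma 2.1,
$$\mathbb P(|\Upsilon|\ge u\mid\mathcal F)\le4e^{-cu^2}\qquad(u\le\sqrt D).\tag{20}$$

*Step 1: a Bernstein–von Mises argument.* Fix a Lebesgue point $x\in Q$ of $p$ at which $I_n(x)\to I(x)$ and $I(x)$ is positive definite. Condition on $X=x$. Take $\vartheta=D^{-1/8}$ and
$$S=D^{-1/2}\sum_j\big(a_j-k_n(x,Z_j)\big)\psi(Z_j).$$
By (13) and Chebyshev's inequality, the covariance of $S$ given $\mathcal F$ tends to $I(x)$ in probability. The summands are $O(D^{-3/8})$. Hence $S$ converges in law to $\mathcal N(0,I(x))$, and its conditional log-Laplace transform tends to $u^\top I(x)u/2$, locally uniformly and in probability.

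Lemma 2.5 with $w_j=u\cdot\psi(Z_j)$ now gives, for each $U$,
$$\int_{|u|\le U}\Big|p(x+ru)\frac{P_{x+ru}(a)}{P_x(a)}-p(x)\,e^{u\cdot S-u^\top I(x)u/2}\Big|\,du\to0$$
in probability. Since $S$ is tight, we may normalise both functions. So the law of $\Upsilon$ given $(\mathcal F,a)$ and the law $\mathcal N(I(x)^{-1}S,I(x)^{-1})$, both conditioned on $|u|\le U$, are at total variation distance tending to $0$ in probability.

Averaged over $S$, the Gaussian law tends in total variation to $\mathcal N(0,2I(x)^{-1})$, by Scheffé's lemma. Integrate over $x$, and let $U\to\infty$ using (20). It follows that $(X,\Upsilon)$ converges in total variation to the law with density
$$p^\star(x,u)=p(x)\,\mathcal N(u;0,2I(x)^{-1}).$$
Together with (20) and $\chi_n=o(r^2)$, this gives, uniformly on $\Sigma(1,L)$,
$$\frac{\mathcal R^\circ(f)}{r^2}=\frac12\iint\Big(\frac{f(x+ru)-f(x)}r\Big)^2p^\star(x,u)\,dx\,du+o(1).\tag{21}$$
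Rademacher's theorem and dominated convergence prove the first claim.

*Step 2: the supremum.* For almost every $(x,u)$, the square in (21) is at most $\int_0^1(u\cdot\nabla f(x+\upsilon ru))^2d\upsilon$. Change variables in $x$. By continuity of translations in $L^1$,
$$\int_0^1\!\iint|u|^2\,|p^\star(x-\upsilon ru,u)-p^\star(x,u)|\,dx\,du\,d\upsilon\to0.$$
So (21) is at most $\int\nabla f^\top I^{-1}\nabla f\,d\pi+o(1)$, uniformly in $f$. This gives the upper bound.

For the lower bound, approximate $pI^{-1}$ in $L^1$ by a symmetric matrix field that is constant on the cubes of a fine grid. On a cube where its top unit eigenvector is $e$, set
$$f(x)=L\min\{\operatorname{dist}(x,\text{boundary of the cube}),\ \operatorname{dist}(e\cdot x,\eta\mathbb Z)\}.$$
For small $\eta$, this function belongs to $\Sigma(1,L)$. Its gradient is $\pm Le$ outside a fraction of each cube that vanishes with $\eta$. Apply (21) to this fixed $f$, let $\eta\to0$, and then refine the grid. ∎

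## 3.5 Discussion

We return to the convolutional links of [G], with the support of $K$ rescaled into the unit ball.

**Lemma 3.10.** *Suppose Assumption 1 holds and $h\le h_0$. Let $\kappa(x,z)=K((x-z)/h)$, where $K:\mathbb R^d\to[0,1]$ is even and supported in the unit ball. Suppose that $K(0)>0$, $\sqrt K\in C^1$ and $\alpha K\le\bar k<1$. Then Assumption 2 holds. Assumption 3 holds in each of these cases:*

*(a) $K(u)=K_0(|u|)$, with $K_0$ nonincreasing and $K_0'<0$ on some interval $(0,u_0]$;*

*(b) $Q$ is the closure of a $C^1$ domain and $h\to0$.*

*Proof.* Assumption 2 holds because $\nabla\sqrt K$ is continuous with compact support.

(a) Let $\eta$ be a small constant. If $|x-y|>\eta h$, take $z=x$. Otherwise apply (4) with radius $u_0h$ and $e$ parallel to $y-x$. The resulting $z$ satisfies $|e\cdot\nabla K((x-z)/h)|\ge c$, and uniform continuity of $\nabla K$ gives the claim.

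(b) If $|x-y|>h$, take $z=x$. Otherwise put $w=y-x\neq0$, and choose $u_0\le1$ with $K\ge K(0)/2$ on $B_{u_0}(0)$. At scale $h$ the boundary of $Q$ is uniformly flat to within $o(h)$. Move inwards from $x$ if necessary, and choose whichever of $\pm w$ does not point outwards. This gives $z_0\in B_{u_0h}(x)$ and a segment in $Q$ of length $4h$, starting at $z_0$ in the direction $\pm w$.

Along the points $z_0\pm iw$, $0\le i\le\lceil3h/|w|\rceil$, the function $\kappa(x,\cdot)$ falls from at least $K(0)/2$ to $0$. One increment is therefore at least $K(0)|w|/(8h)$ in absolute value. Since $\kappa(x,z-w)=\kappa(y,z)$, this is Assumption 3. ∎

For these links, with $h\to0$ and (19), Lebesgue's differentiation theorem gives $I(x)=p(x)J$. Theorem 3.9 becomes
$$\mathcal R(\hat f,f)=\frac{h^{2-d}}{n\alpha}\Big(\int_Q\nabla f^\top J^{-1}\nabla f\,dx+o(1)\Big),$$
and the minimax risk is (3). The latent density cancels from both formulas.

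**Remark 3.11 (Comparison with GNW).** By Theorem 3.6, the risk of SGNW on $\Sigma(\beta,L)$ is at most a constant times
$$(h^2/D)^\beta+n^{-2\beta/(2\beta+d)}+e^{-cD}.$$
This is never of larger order than (1). For example, let $\beta=1$, $D=\log^2n$ and $h=n^{-\gamma'}$ with $0<\gamma'<1/(d+2)$. Then (1) has order $1/\log^2n$, while SGNW has risk of order $n^{-2\gamma'}/\log^2n$, with the optimal constant.

When only the assumptions of [G] hold, Lemma 3.4 shows that SGNW still satisfies (1). Indeed GNW is a candidate, and $h^{2\beta}+1/D\ge n^{-2\beta/(2\beta+d)}$.

**Remark 3.12 (Links of fixed range).** Theorems 3.5–3.9 do not require $h\to0$, nor a link that decreases with distance. They cover $k_n=\alpha\kappa\le\bar k$ for any fixed identifiable kernel with $\sqrt\kappa\in C^1$. It suffices to take $h=2\operatorname{diam}Q$ and to multiply $\sqrt\kappa$ by a smooth cutoff equal to $1$ on $Q\times Q$. For such links GNW is in general inconsistent.

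# Conclusion

On sparse latent position graphs with a regular link, not knowing the regression function, the link, the density and the positions of the labelled nodes costs only a factor $1+o(1)$ in risk. The error that remains is the uncertainty about the target's own position, and for Lipschitz functions it is given exactly by a Fisher information.

The oracle inequality needs stronger assumptions on the link and the latent law than (1), although it needs no smoothness of $f$. In particular it excludes discontinuous links, such as that of the hard random geometric graph, for which we retain only (1). The constant $C_\delta$ is not explicit. We also leave open the exact minimax constant on denser graphs, where the classical term $n^{-2\beta/(2\beta+d)}$ dominates.
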